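# Selective Disclosure under Competition in Large Sharing Systems: A Rate–Distortion Law for All Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**—A seller in a sharing system chooses which facts to show, and not only how many. We study this choice in the disclosure and pricing game of Ding, Fang and Huang, with listings made of $d$ pieces of information. Qualities are i.i.d. across sellers and pieces, each buyer replaces hidden pieces by her own i.i.d. estimates, and capacities are unlimited. Under mild conditions on the two distributions, we solve the game as $d\to\infty$ when the number of sellers, and the number of buyers per unit of privacy cost, grow exponentially in $d$. Costless disclosure is included.

All equilibria, pure or mixed, have the same limiting outcome, whether disclosure precedes pricing or accompanies it. Almost all sales go to sellers who hide essentially just the pieces below one common quality threshold, and are made at one common positive price. The outcome solves a rate–distortion problem in the sense of Shannon, and the price is the slope of that problem's value. The analysis yields a sharp threshold below which privacy costs have no effect. It also shows that buyers miss the best commodity by a constant amount per piece, even when disclosure is free.

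## I. Introduction

### A. Background and Motivations

A listing is a collection of separate facts. A host can show the kitchen and omit the street, and a network provider can report coverage and omit delay. Buyers fill in the omissions from their own experience, so different omissions attract different buyers.

Ding, Fang and Huang [1] model how privacy costs, estimation biases and price competition shape disclosure. They describe a seller's disclosure by one number, which they illustrate as the fraction of pieces shown. With many sellers they restrict this number to $0$ or $1$, and they find that at most one seller discloses in a pure equilibrium when capacities are unlimited. They leave finer disclosure to future work.

Choosing individual pieces changes the problem substantially. Each seller has $2^d$ listings, and two sellers who omit the same piece benefit from the same estimation error. Substitution between sellers therefore depends on all of their choices. The resulting price game has no general closed form and may have several equilibria. We determine the market outcome without solving that price game.

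### B. Model and Problem Formulation

We keep the additive valuations, the linear privacy cost, and the assumption of [1] that a buyer applies the same estimate to every seller. We let qualities and estimates vary across pieces, and we ask two questions.

- *What do competing sellers hide, and what price can they charge as a result?*
- *How do market size, privacy costs and estimation biases determine the outcome?*

### C. Contributions

Our results hold in the large-market limit of Section II, with independent pieces and unlimited capacities.

- **The outcome of every equilibrium.** Three equations determine which pieces successful sellers hide, their market shares, and the quality buyers receive (Theorem 1). No symmetry, purity or equilibrium selection is assumed.
- **The exact price.** The price paid converges in mean square to an explicit constant (Theorem 2). Valuations are of order $d$ and the price is of order one, so this is finer than a large-deviation estimate.
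- **A rate–distortion law.** The market maximizes buyers' perceived value subject to two information constraints. The price is the derivative of this maximum with respect to the exponent of market size (Theorem 3).
- **The factors behind disclosure.** Privacy costs matter only beyond a sharp threshold. With symmetric biases, sellers hide some good news when they disclose most pieces, and reveal some bad news when they hide most pieces (Section IV).

### D. Related Work

*1) Disclosure under competition.* Skeptical inference leads a monopolist to disclose [2], [3], but price competition can prevent this [4], [5]. When sellers inform buyers about independent match values, enough competition leads toward full information [6], [7]. The closest model to ours is [1].

*2) Prices in large markets.* Gabaix et al. [8] obtain symmetric-equilibrium markups from extreme value theory when buyers' errors are independent across sellers. They also let sellers choose the scale of the errors. Spiegler [9] shows that competition can increase obfuscation, and Whitmeyer [10] studies symmetric equilibria in which sellers choose quality distributions and prices. In our model, exponentially many sellers share only $d$ errors and choose how their valuations are correlated.

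*3) Multi-attribute differentiation.* Our demand system is a pure characteristics model [11]. Attribute choice followed by pricing has been studied for two firms [12], [13]. Miyashita [14] treats many firms with linear demand and quantity competition. We know of no earlier characterization of all equilibrium outcomes with many attributes and many price-setting sellers.

**Table I. Scope of related models**

| Ref. | Many sellers | Choice among attributes | Price competition |
|---|---|---|---|
| [1], [6]–[10] | ✓ | × | ✓ |
| [12], [13] | × | ✓ | ✓ |
| [14] | ✓ | ✓ | × |
| This paper | ✓ | ✓ | ✓ |

*4) Methods.* Our exponential estimates adapt the converse and random-coding arguments of rate–distortion theory [15], with Blahut's optimality conditions [16]. The same conditions produce logit choice under rational inattention [17], where the information cost is assumed. Here it arises from counting sellers. Summing deviation inequalities over players is standard in price-of-anarchy proofs [18]. The new ingredient is a perturbation of buyers' estimates that identifies the price.

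Section II gives the model, Section III the equilibrium outcome, and Sections IV and V its implications. All proofs are in the appendices.

## II. System Model

There are $N$ sellers with unlimited capacity and $K$ buyers with unit demand. Each commodity has $d$ pieces of information. Piece $a$ of seller $i$ has true quality $Q_{ia}$. These qualities are independent draws from a law $G$ that is supported on $[\underline q,\bar q]\subseteq[0,1]$ and has a positive density there. Sellers know all qualities.

### A. Strategies of Sellers and Buyers

Seller $i$ chooses a price $p_i\ge0$ and a vector $A_i\in\{0,1\}^d$, where $A_{ia}=1$ means that piece $a$ is hidden. His disclosure level is $\alpha_i=1-\frac1d\sum_aA_{ia}$. Each buyer chooses one seller or leaves.

### B. Buyers' Payoff

A buyer has private estimates $Y=(Y_1,\dots,Y_d)\in[0,1]^d$, independent of the qualities and of sellers' actions. The $Y_a$ are i.i.d. with density $f$ and mean $Q_0\in[\underline q,\bar q)$. We assume that $f$ is positive and twice continuously differentiable on some open interval. The uniform bias of [1] satisfies this.

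Buying from seller $i$ gives her the perceived payoff $V_i-p_i$, where

$$V_i=\sum_{a=1}^d\big[(1-A_{ia})Q_{ia}+A_{ia}Y_a\big].\tag{1}$$

Leaving gives zero. As in [1], she draws no further inference from silence or prices. Equation (1) also describes fully informed buyers if each attribute comes in a standard version worth $Q_{ia}$ and a variant worth $Y_a$.

### C. Sellers' Profits

If a buyer chooses seller $i$ with probability $Pr_i$, his profit is

$$W_i=Kp_i\,Pr_i-c_i\alpha_i,$$

where $c_i\ge0$ is his privacy cost. For $d=1$ this is the all-or-nothing game of [1].

### D. The Two-Stage Game

Sellers act in Stage I. We allow both timings: they may choose $(A_i,p_i)$ together, or choose prices after observing all listings. In Stage II buyers choose optimally, with any measurable tie-breaking rule.

An *equilibrium* is a possibly mixed Nash equilibrium of the sellers' game under either timing and some such rule. This includes all subgame-perfect equilibria, which exist (Appendix I).

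We let $d\to\infty$ with $G$ and $f$ fixed and, uniformly in $i$,

$$\frac{\ln N}{d}\to R\in(0,\infty),\qquad \frac{\ln (K/c_i)}{d}\to\kappa\in(0,\infty].\tag{2}$$

Costless disclosure has $\kappa=\infty$. Events below refer to a uniformly chosen buyer.

**Definition 1.** An event holds *with overwhelming probability* (w.o.p.) if there is $\gamma>0$ with the following property. For all large $d$, outside a set of quality matrices of probability at most $e^{-\gamma d}$, the event has conditional probability at least $1-e^{-\gamma d}$ in every equilibrium.

## III. Market Equilibrium

### A. Equilibrium Equations

Let $D(\cdot\|\cdot)$ denote relative entropy. For $\theta,\lambda>0$ and $t\in(\underline q,\bar q)$, define

$$G^*(dq)=\frac{e^{\lambda\max(q,t)}}{C}\,G(dq),\qquad h=G^*([0,t])\in(0,1),$$

$$z(y)=1-h+he^{\theta(y-t)},\qquad \pi(y)=\frac{he^{\theta(y-t)}}{z(y)},$$

$$\rho=D(G^*\|G),\qquad r=E\,D\big(\mathrm{Ber}(\pi(Y_1))\,\|\,\mathrm{Ber}(h)\big)>0,$$

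where $C$ normalizes $G^*$. The equations are

$$E\,\pi(Y_1)=h,\tag{3a}$$

$$r+\rho=R,\tag{3b}$$

$$\theta\le\lambda\ \text{ and }\ r\le\kappa,\ \text{ with at least one equality.}\tag{3c}$$

**Lemma 1.** *System (3) has exactly one solution $(\theta,\lambda,t)$.*

Existence is proved in Appendix I and uniqueness in Appendix IV.

The law $G^*$ will describe the pieces of a purchased commodity. The number $\pi(y)$ will be the frequency with which it hides a piece that its buyer estimates at $y$. Equation (3b) divides the buyer's range of choice in two: $\rho$ is spent on finding good qualities, and $r$ on finding omissions that match her errors. Put

$$u=\int_{q>t}q\,G^*(dq)+E[\pi(Y_1)Y_1].$$

### B. Sellers' Information Disclosure

Let $m_i$ be seller $i$'s expected equilibrium market share, given the qualities.

**Theorem 1.** *In the model of Section II, for every $\eta>0$, w.o.p. the buyer purchases from a seller $j$ with the following properties.*

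*i) $A_{ja}=\mathbf 1\{Q_{ja}\le t\}$ for all but at most $\eta d$ pieces, and $|\alpha_j-(1-h)|\le\eta$.*

*ii) $e^{-(r+\eta)d}\le m_j\le e^{-(r-\eta)d}$.*

*iii) The perceived quality $V_j/d$ is within $\eta$ of $u$. The true quality $\frac1d\sum_aQ_{ja}$ is within $\eta$ of $\int q\,G^*(dq)$.*

Appendix III proves the theorem. About $e^{rd}$ sellers divide the market, and they disclose partially. This contrasts with the single full discloser of the all-or-nothing game. The theorem does not restrict sellers whose combined sales are negligible.

### C. Sellers' Pricing Competition

Let $P$ be the price the buyer pays, with $P=0$ if she leaves.

**Theorem 2.** *In the model of Section II, for every $\eta>0$, with probability tending to one over the qualities, every equilibrium satisfies*

$$E\big[(P-1/\theta)^2\big]\le\eta.$$

The proof is in Appendix III. The price is measured in the units of a single piece, while the whole commodity is worth order $d$.

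The proof starts from a seller's customers and perturbs their estimates. The perturbation changes his perceived value by $\Delta$, leaves his close rivals' values almost unchanged, and multiplies the density of these customers by about $e^{-\theta\Delta}$. It works for both signs of $\Delta$. A seller charging $p$ could therefore move to $1/\theta$ and multiply his revenue by roughly $e^{\theta p-1}/(\theta p)$ or more. This factor exceeds one unless $p=1/\theta$.

### D. The Rate–Distortion Law

Consider all joint laws of $(Q,A,Y_1)$ with $A\in\{0,1\}$ and $Y_1\sim f$. Write $I$ for mutual information, and define

$$U(R,\kappa)=\sup\Big\{E[(1-A)Q+AY_1]:\ D(\mathrm{law}(Q)\|G)+I(A;Y_1)\le R,\ \ I(A;Y_1)\le\kappa\Big\}.$$

**Theorem 3.** *We have $u=U(R,\kappa)$. The function $s\mapsto U(R+s,\kappa+s)$ is concave and differentiable for $s>-\min(R,\kappa)$, and*

$$\frac1\theta=\frac{d}{ds}\,U(R+s,\kappa+s)\Big|_{s=0}.$$

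Appendix IV gives the proof. The listings act as a codebook for buyers' estimation errors, and competition makes this codebook asymptotically optimal. Raising $s$ multiplies the numbers of sellers and buyers by a common factor. The price is thus the marginal perceived value of market size, and it is nonincreasing as the market grows in this way.

## IV. What Affects Information Disclosure?

The following consequences concern the limit (2) and are proved in Appendix IV. Let $r_0$ be the value of $r$ when $\kappa=\infty$.

**Corollary 1 (Privacy costs).** *If $\kappa\ge r_0$, the solution of (3) is the same as with costless disclosure. If $\kappa<r_0$, then $r=\kappa$ and $\theta<\lambda$.*

Lowering privacy costs raises the exponent of the number of successful sellers until it reaches $r_0$. Further reductions change neither limiting disclosure nor the limiting price.

**Corollary 2 (Estimation biases).** *If $f$ is symmetric about $Q_0$, then $t-Q_0$ has the same sign as $\frac12-h$.*

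If all buyers used the estimate $Q_0$, the most attractive listing would hide exactly the pieces below $Q_0$. Dispersed estimates move the threshold away from this benchmark. When $h<\frac12$, sellers hide pieces that the average buyer would be glad to see. When $h>\frac12$, they show pieces that disappoint her.

**Corollary 3 (Commodity qualities).** *There is $g>0$ such that w.o.p. some seller's true quality per piece exceeds that of the chosen seller by at least $g$.*

Both $g$ and $h$ are positive even if disclosure is free and $Q_0=\underline q$. Thus competition does not produce full disclosure even when the average buyer assumes the worst about every omission.

## V. Numerical Example

Let $G$ be uniform on $[0,1]$ and let disclosure be free. Let estimates be uniform within $0.2$ of $Q_0=7/(7+\ln8)\approx0.77$. Then $t=Q_0$ and $\theta=\lambda=7+\ln 8$ give $h=\frac12$, and they solve (3) for $R=r+\rho\approx0.37$, with $r\approx0.11$.

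In the limit, successful sellers hide half of their pieces and charge about $0.11$. Buyers perceive a quality of about $0.87$ per piece and receive about $0.65$. By Cramér's theorem, the best commodity on offer has about $0.74$.

## VI. Conclusion

In large markets with independent pieces and unlimited capacities, all equilibria share one limiting disclosure threshold and one limiting price, both determined by a rate–distortion problem. Capacity limits, correlated pieces, and buyers who infer from the pattern of omissions remain open.

## Appendix I. Existence

### A. Equilibria

Prices above $d$ sell nothing, so we may restrict prices to $[0,d+1]$. Optimal buyer behavior generates a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values. Simon and Zame [19] prove that such a correspondence on compact metric strategy spaces has a measurable selection admitting a mixed equilibrium. Here a selection is a tie-breaking rule.

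This covers simultaneous timing. For sequential timing, apply it to each of the finitely many price subgames, and then apply Nash's theorem to the disclosure stage.

### B. A Solution of (3)

Extend the definitions to $\theta,\lambda\ge0$ and $t\in[\underline q,\bar q]$, using $r=E[\theta\pi(Y_1)(Y_1-t)-\ln z(Y_1)]$. Treat $h\in[0,1]$ temporarily as a free variable, and set

$$\Psi(\theta,t,h)=E\left[\frac{e^{\theta(Y_1-t)}-1}{\theta\,z(Y_1)}\right],\qquad\Psi(0,t,h)=Q_0-t.$$

This function is continuous, strictly decreasing in $t$ and nonincreasing in $h$. Also $E\pi(Y_1)-h=\theta h(1-h)\Psi$. The inequality $e^v\ge1+v$ gives

$$\Psi(\theta,\underline q,0)\ge Q_0-\underline q\ge0,\qquad\Psi(\theta,\bar q,1)\le Q_0-\bar q<0,\tag{4}$$

and the first inequality is strict for $\theta>0$.

For fixed $\lambda$, $G^*([0,t])$ increases continuously from $0$ to $1$ with $t$. Substituting it for $h$, we get a unique root $t(\theta,\lambda)$ of $\Psi$. This root is continuous in $(\theta,\lambda)$ and interior when $\theta>0$. For $\theta>0$ it satisfies (3a), or equivalently

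$$E\left[\frac{e^{\theta(Y_1-t)}}{z(Y_1)}\right]=E\left[\frac1{z(Y_1)}\right]=1.\tag{5}$$

Thus $r$ and $\rho$ are continuous functions of $(\theta,\lambda)$, with $r=0$ at $\theta=0$ and $\rho=0$ at $\lambda=0$.

*Claim: $\rho\to\infty$ as $\lambda\to\infty$, uniformly in $\theta$.* Suppose $\rho$ stays bounded along a sequence with $\lambda\to\infty$. For fixed $\zeta>0$,

$$G^*\{q:\max(q,t)\le\bar q-\zeta\}\le\frac{e^{\lambda(\bar q-\zeta)}}{\int e^{\lambda q}\,G(dq)}\to0.$$

The entropy inequality $G^*(S)\le(\rho+\ln2)/\ln(1/G(S))$ shows that $G^*((\bar q-\zeta,\bar q])$ is uniformly small for small $\zeta$. These two bounds force $t\to\bar q$ and $h\to1$.

If $\theta$ has a bounded subsequence, continuity of $\Psi$ contradicts (4). If $\theta\to\infty$, then $z(Y_1)\to0$ on $\{Y_1<\bar q\}$, and Fatou's lemma contradicts (5). This proves the claim.

Choose $\bar\lambda$ with $\rho(\theta,\bar\lambda)>R$ for all $\theta$, and let $\kappa'=\min(\kappa,R+1)$. For $(\lambda,\tau)\in[0,\bar\lambda]\times[0,1]$ put $\theta=\tau\lambda$. Map $(\lambda,\tau)$ to the projection of

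$$(\lambda+R-r-\rho,\ \ \tau+\kappa'-r)$$

onto the rectangle. Brouwer's theorem gives a fixed point. It has $\lambda\notin\{0,\bar\lambda\}$, so (3b) holds. It also has $\tau\ne0$. If $\tau=1$, then $r\le\kappa'\le\kappa$. If $\tau<1$, then $r=\kappa'$, and $r\le R$ gives $\kappa'=\kappa$. Hence (3c) holds. ∎

## Appendix II. Competitive Listings

In Appendices II and III, $(\theta,\lambda,t)$ is any solution of (3), and $d$ is large. Finite intersections of w.o.p. events hold w.o.p. By Markov's inequality, so does any event determined by the qualities and $Y$ whose failure probability is exponentially small.

### A. Preliminaries

Let $A^*_{ia}=\mathbf 1\{Q_{ia}\le t\}$, and define

$$\bar b=\int\max(q,t)\,G^*(dq),\qquad\bar x=E[\pi(Y_1)(Y_1-t)],\qquad\bar\ell=E\ln z(Y_1).$$

Then $u=\bar b+\bar x$, $\rho=\lambda\bar b-\ln C$ and $r=\theta\bar x-\bar\ell$. Jensen's inequality and (5) give $\bar\ell\ge\theta(Q_0-t)$, so $\bar x\ge Q_0-t$. Since $\bar b>t$, we have $u>Q_0$. Put

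$$b_i=\sum_a\max(Q_{ia},t)-d\bar b,\qquad x_i=\sum_aA_{ia}(Y_a-t)-d\bar x,$$

$$L_i=\sum_a|Q_{ia}-t|\,|A_{ia}-A^*_{ia}|,\qquad\ell=\sum_a\ln z(Y_a)-d\bar\ell.$$

Checking each piece gives

$$V_i=du+b_i+x_i-L_i.\tag{6}$$

Write $x_i^*$ and $V_i^*$ for the values under the listing $A_i^*$. The definition of $C$ and (5) give

$$Ee^{\lambda b_i}=e^{-\rho d},\qquad E_Y\,e^{\theta x_i-\ell}=e^{-rd}\ \text{ for every fixed }A_i.\tag{7}$$

By the inequalities of Hoeffding and Markov, and (3b), for every $\varepsilon>0$ we have w.o.p.

$$|\ell|\le\varepsilon d,\qquad\sum_aY_a\le\frac{Q_0+u}{2}\,d,\qquad\sum_ie^{\lambda b_i}\le e^{(r+\varepsilon)d}.\tag{8}$$

Let $\mathcal S=\{i:\alpha_i>0\}$ and $\mu=\min(1,\lambda/\theta-1)$.

**Lemma 2.** *For every $\delta>0$, w.o.p. every $i\in\mathcal S$ satisfies $V_i+L_i+\mu|b_i|\le d(u+\delta)$. Hence w.o.p. $\max_iV_i\le d(u+\delta)$.*

*Proof.* Let $\varepsilon=\theta\delta/3$. We first show that w.o.p.

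$$\sum_{i\in\mathcal S}e^{\theta(b_i+\mu|b_i|)}\le2e^{(r+\varepsilon)d}.\tag{9}$$

If $\lambda=\theta$, this follows from (8).

If $\lambda>\theta$, then $r=\kappa$. Equilibrium profits are nonnegative because silence is free. Total revenue is at most $Kd$, and each $i\in\mathcal S$ pays at least $c_i/d$. Thus $E|\mathcal S|\le d^2\max_i(K/c_i)$, and w.o.p. $|\mathcal S|\le e^{(r+\varepsilon)d}$. Now (9) follows from (8) and $e^{\theta(b+\mu|b|)}\le1+e^{\lambda b}$.

Condition on qualities and actions satisfying (9). By (7),

$$E_Y\sum_{i\in\mathcal S}e^{\theta(b_i+x_i+\mu|b_i|)-\ell}\le2e^{\varepsilon d}.$$

So w.o.p. every term is at most $e^{2\varepsilon d}$. With $\ell\le\varepsilon d$ and (6), this proves the first statement. A seller outside $\mathcal S$ has $V_i=\sum_aY_a$, which is bounded by (8). ∎

### B. Contenders

Call seller $i$ a *$\delta$-contender* for the buyer if $V_i\ge d(u-\delta)$. Define the probability kernel

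$$\nu(dq\mid y)=\frac{e^{\theta(y-t)\mathbf 1\{q\le t\}}}{z(y)}\,G^*(dq).$$

Let $E^*$ refer to drawing $Y_1\sim f$, drawing $Q,Q'$ independently from $\nu(\cdot\mid Y_1)$, and setting $A=\mathbf 1\{Q\le t\}$ and $A'=\mathbf 1\{Q'\le t\}$. By (5), $Q$ has law $G^*$. Given $Y_1$, the indicators $A,A'$ are independent with mean $\pi(Y_1)$.

**Lemma 3.** *Fix bounded Borel functions $\chi,\chi'$ and $\eta>0$. There is $\delta>0$ such that w.o.p. every $\delta$-contender $j$ satisfies*

$$\|A_j-A_j^*\|_1\le\eta d,\qquad\Big|\frac1d\sum_a\chi(Q_{ja},A_{ja},Y_a)-E^*\chi(Q,A,Y_1)\Big|\le\eta,$$

*and every two distinct $\delta$-contenders $j,i$ satisfy*

$$\Big|\frac1d\sum_a\chi'(A_{ja},A_{ia},Y_a)-E^*\chi'(A,A',Y_1)\Big|\le\eta.$$

*Proof. Step 1: threshold listings.* Let $\mathcal T_\varepsilon=\{i:\lambda b_i+\theta x_i^*\ge-\varepsilon d\}$. Given $Y$, the density of $\prod_a\nu(\cdot\mid Y_a)$ with respect to $G^d$, evaluated at seller $i$'s qualities, is

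$$\exp(\lambda b_i+\theta x_i^*-\ell+Rd).$$

It is at least $e^{(R-2\varepsilon)d}$ when $i\in\mathcal T_\varepsilon$ and $\ell\le\varepsilon d$.

Call a pair $j\ne i$ *atypical* if its $\chi'$-average, computed with $A_j^*,A_i^*$, differs from $E^*\chi'$ by more than $\eta/2$. When the $d$ coordinates are drawn independently as under $E^*$, Hoeffding's inequality bounds the probability of this by $2e^{-\gamma d}$. Here $\gamma>0$ does not depend on $\varepsilon$.

Change measure and sum over pairs. The true probability that $\ell\le\varepsilon d$ and $\mathcal T_\varepsilon$ contains an atypical pair is at most

$$2N^2e^{-2(R-2\varepsilon)d}e^{-\gamma d}.$$

This is exponentially small if $4\varepsilon<\gamma$. The same argument with one seller handles $\chi$. Fix $\varepsilon$ small enough for both.

*Step 2: actual listings.* Fix $\eta'>0$. A seller has more than $\eta'd$ qualities within $\zeta$ of $t$ with probability at most $2^dG([t-\zeta,t+\zeta])^{\eta'd}$. Choose $\zeta>0$ to make this at most $e^{-(R+1)d}$. Then w.o.p. no seller does.

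Take $\delta<\min\{(u-Q_0)/2,\ \zeta\eta'/2\}$. By (8) and Lemma 2, w.o.p. every $\delta$-contender $i$ lies in $\mathcal S$ and has $L_i+\mu|b_i|\le2\delta d$. Therefore

$$\|A_i-A_i^*\|_1\le\eta'd+L_i/\zeta\le2\eta'd.$$

By (6), $b_i+x_i\ge-\delta d$. Since $\lambda-\theta\le\lambda\mu$,

$$\lambda b_i+\theta x_i^*\ge\theta(b_i+x_i)-\lambda\mu|b_i|-2\theta\eta'd\ge-(\theta\delta+2\lambda\delta+2\theta\eta')d.$$

For small $\eta'$ and $\delta$, all $\delta$-contenders thus lie in $\mathcal T_\varepsilon$. Replacing their threshold listings by their actual listings changes each average by at most $\eta/2$. ∎

**Lemma 4.** *For every $\delta\in(0,1)$, w.o.p. there is a $\delta$-contender.*

*Proof.* Put $s=\delta/4$ and $\varepsilon=\min\{\delta/4,\ sr/(\lambda+6)\}$. Let $\mathcal C=\{i:b_i\ge-\varepsilon d\}$, which depends only on the qualities. By (8), (2) and $r\le\kappa$, w.o.p.

$$|\mathcal C|\le e^{(r+(\lambda+1)\varepsilon)d},\qquad\sum_{i\in\mathcal C}c_i/K\le e^{(\lambda+2)\varepsilon d}.\tag{10}$$

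*Many members of $\mathcal C$ could attract the buyer.* Use the kernel $\nu_s=(1-s)\nu+sG^*$, with $Y_1\sim f$, and consider three bounded statistics.

- The statistic $\max(Q,t)$ has mean $\bar b$.
- The value of a piece under the threshold listing has mean at least $u-s$.
- The statistic $\ln(d\nu_s/dG)$ has mean at most $(1-s)R+s\rho=R-sr$, by convexity of relative entropy.

By Hoeffding's inequality, w.o.p. their conditional means given $Y_a$, averaged over $a$, lie within $\varepsilon/2$ of their overall means. Fix such a $Y$. By Chebyshev's inequality, a quality vector drawn from $\prod_a\nu_s(\cdot\mid Y_a)$ has, with probability at least $\frac12$,

$$b\ge-\varepsilon d,\qquad V^*\ge d(u-\delta/2),\qquad\text{density at most }e^{(R-sr+\varepsilon)d}\text{ relative to }G^d.$$

A vector drawn from $G^d$ therefore has the first two properties with probability at least $\frac12e^{-(R-sr+\varepsilon)d}$. The number of such sellers is binomial given $Y$, with mean at least $e^{(sr-2\varepsilon)d}$. Hence w.o.p.

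$$\#\{i\in\mathcal C:V_i^*\ge d(u-\delta/2)\}\ge e^{(sr-3\varepsilon)d}\ge e^{(\lambda+3)\varepsilon d}.\tag{11}$$

*Deviations.* Fix qualities satisfying (10). Seller $i$ can choose the listing $A_i^*$ and the price $1$. His rivals' listings do not change, and their prices stay nonnegative however they respond. He therefore sells whenever $V_i^*-1>\max_kV_k$, where the $V_k$ come from equilibrium play. Summing the equilibrium inequalities over $\mathcal C$ gives

$$E\,\#\{i\in\mathcal C:V_i^*-1>\max_kV_k\}\le d+e^{(\lambda+2)\varepsilon d}.$$

If there is no $\delta$-contender, every seller counted in (11) is counted here. So the probability that (11) holds and there is no $\delta$-contender is at most $2e^{-\varepsilon d}$. ∎

## Appendix III. Proofs of Theorems 1 and 2

### A. Perturbing the Buyer's Estimates

Choose a smooth nonzero $\phi:\mathbb R\to[0,1]$ with compact support in an open interval where $f$ is positive and $C^2$. For $k\in\{0,1\}$, put

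$$\xi_k(y)=\phi(y)(k-\pi(y)),\qquad\beta=E\big[\phi(Y_1)\pi(Y_1)(1-\pi(Y_1))\big]\in(0,\tfrac14].$$

Given seller $j$'s listing, define $\Phi_{j,s}(y)_a=y_a+s\,\xi_{A_{ja}}(y_a)$. For $|s|$ below a constant independent of $d$, each coordinate map is an increasing diffeomorphism that is the identity off the support of $\phi$. Changing variables gives, for Borel $B$,

$$\Pr\big(Y\in\Phi_{j,s}(B)\big)=E\big[J_{j,s}(Y)\mathbf 1_B(Y)\big],\tag{12}$$

$$J_{j,s}(y)=\prod_a\frac{f(y_a+s\xi_{A_{ja}}(y_a))\,\big(1+s\xi'_{A_{ja}}(y_a)\big)}{f(y_a)}.$$

Factors with $y_a$ off the support of $\phi$ are taken to be $1$. Since $|\xi_k|\le1$, the map changes every seller's value by at most $|s|d$.

**Lemma 5.** *For every $\eta>0$ there is $\delta\in(0,u)$ such that w.o.p. the following holds. For every $\delta$-contender $j$ and every $|s|\le\delta$, with $Y'=\Phi_{j,s}(Y)$:*

*i) $|V_j(Y')-V_j(Y)-\beta sd|\le\eta|s|d$;*

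*ii) $|V_i(Y')-V_i(Y)|\le\eta|s|d$ for every other $\delta$-contender $i$ at $Y$;*

*iii) $|\ln J_{j,s}(Y)+\theta\beta sd|\le\eta|s|d$.*

*Proof.* For every seller $i$,

$$V_i(Y')-V_i(Y)=s\sum_aA_{ia}\xi_{A_{ja}}(Y_a).$$

Taylor's theorem gives, uniformly in $Y$ and $A_j$,

$$\ln J_{j,s}(Y)=s\sum_a\omega_{A_{ja}}(Y_a)+O(s^2d),\qquad\omega_k=\frac{(f\phi)'}{f}(k-\pi)-\phi\pi'.$$

Each $\omega_k$ is bounded and is zero off the support of $\phi$. Because $\pi$ is logistic, $\pi'=\theta\pi(1-\pi)$. Since $A,A'$ are conditionally independent with mean $\pi(Y_1)$,

$$E^*[A\,\xi_A(Y_1)]=\beta,\qquad E^*[A'\xi_A(Y_1)]=0,\qquad E^*[\omega_A(Y_1)]=-\theta\beta.$$

Apply Lemma 3 to these three functions with tolerance $\eta/2$. Then decrease $\delta$ to absorb the $O(s^2d)$ term. ∎

### B. Price Deviations

A seller can keep his disclosure strategy and always charge a fixed price $p$. Under either timing, this leaves his privacy cost and his rivals' actions unchanged. Summing these equilibrium inequalities over sellers gives, for fixed qualities,

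$$E[P]\ge p\sum_j\Pr\Big(V_j-p>\max\big\{0,\ \max_{i\ne j}(V_i-p_i)\big\}\Big).\tag{13}$$

Let $M=\max\{0,\max_i(V_i-p_i)\}$ be the buyer's perceived payoff.

**Lemma 6.** *For every $\delta>0$, w.o.p. $M\ge d(u-\delta)$.*

*Proof.* Apply Lemma 5 with $\eta=\theta\beta/2$. We may assume that $\delta$ is at most the constant it provides. Fix the qualities and the realized actions. Let $B_j$ be the set of $y$ at which the conclusion of Lemma 5 holds, $j$ is a $(\delta/4)$-contender, and $M(y)<d(u-\delta)$.

Take $s=-\delta/4$. On $\Phi_{j,s}(B_j)$, seller $j$ at price $1$ offers at least $d(u-\delta/2)-1$. Every alternative offers less than $d(u-3\delta/4)$, so he sells to all these buyers. By (12) and Lemma 5(iii), their probability is at least $e^{\theta\beta\delta d/8}\Pr(Y\in B_j)$.

Average over actions and use (13) with $p=1$ and $P\le d$. This gives

$$\Pr\Big(Y\in\bigcup_jB_j\Big)\le d\,e^{-\theta\beta\delta d/8}.$$

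Lemmas 4 and 5 finish the proof. ∎

### C. Proof of Theorem 1

By Lemma 6, for every small $\delta>0$, w.o.p. the buyer purchases from a $\delta$-contender $j$. Lemmas 2 and 3 give (i) and (iii). Together with (8), they also show that w.o.p.

$$b_j\ge-\varepsilon d,\qquad\theta x_j-\ell\ge-\eta d/2,\tag{14}$$

where we take $\varepsilon=\eta/(2\lambda+2)$.

By (8), w.o.p. at most $e^{(r+\eta/2)d}$ sellers satisfy the first inequality. Those among them with $m_i<e^{-(r+\eta)d}$ have total market share at most $e^{-\eta d/2}$.

By (7), any given seller satisfies the second inequality with probability at most $e^{-(r-\eta/2)d}$. At most $e^{(r-\eta)d}$ sellers have $m_i>e^{-(r-\eta)d}$. The probability that one of them is chosen and (14) holds is therefore at most $e^{-\eta d/2}$. This proves (ii). ∎

### D. Proof of Theorem 2

Fix $\varepsilon>0$ with $\varepsilon_1:=(1+\theta)(1+1/\theta)\varepsilon<1/10$. Apply Lemma 5 with tolerance $\eta_1=\varepsilon\beta/5$ to obtain $\delta$, and put $\delta'=\beta\delta/20$. Let $\mathcal G$ be the event that the conclusion of Lemma 5 holds and

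$$M\ge d(u-\delta'),\qquad\max_iV_i\le d(u+\delta').$$

By Lemmas 2, 5 and 6, $\mathcal G$ holds w.o.p.

*Step 1: demand at price $1/\theta$.* Fix the qualities and the realized actions. Let $B_j$ be the set of $y$ at which $\mathcal G$ holds and $V_j(y)-p_j=M(y)$. If $B_j$ is nonempty, then $p_j\le2\delta'd$. For such $j$, put

$$\Delta=\frac1\theta-p_j,\qquad s=\frac{\Delta+\varepsilon(|\Delta|+1)}{\beta d}.$$

These numbers do not depend on $y$. For large $d$ we have $|\Delta|+1\le3\delta'd$, so

$$|s|d\le\frac{2(|\Delta|+1)}{\beta}\le0.3\,\delta d,\qquad\eta_1|s|d\le\tfrac25\varepsilon(|\Delta|+1).$$

Let $y\in B_j$ and $y'=\Phi_{j,s}(y)$. Seller $j$ is a $\delta$-contender at $y$, so Lemma 5(i) gives

$$V_j(y')-\frac1\theta\ge M(y)+\varepsilon(|\Delta|+1)-\eta_1|s|d>M(y)+\eta_1|s|d.$$

By Lemma 5(ii), every other $\delta$-contender at $y$ offers at most $M(y)+\eta_1|s|d$ at $y'$. Every remaining seller offers less than $d(u-0.7\delta)<M(y)$, and leaving gives $0<M(y)$.

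Thus at price $1/\theta$, seller $j$ sells to every buyer in $\Phi_{j,s}(B_j)$. By Lemma 5(iii), on $B_j$,

$$\ln J_{j,s}\ge-\theta\Delta-(1+\theta)\varepsilon(|\Delta|+1).\tag{15}$$

*Step 2: summing over sellers.* Let $w=\theta P-1\ge-1$ and $w'=w-\varepsilon_1(|w|+1)\ge-2$. On $\mathcal G$, the chosen seller $j$ has $Y\in B_j$ and $w=-\theta\Delta$. Combining (12), (15) and (13) with $p=1/\theta$ gives

$$E[1+w]\ge E\big[\mathbf 1_{\mathcal G}\,e^{w'}\big].$$

For $v\ge-2$ we have $e^v\ge1+v+v^2/4$. Also $1+w\le\theta d$. Therefore

$$E\big[\mathbf 1_{\mathcal G}w'^2\big]\le4\varepsilon_1E\big[\mathbf 1_{\mathcal G}(|w|+1)\big]+4\theta d\Pr(\mathcal G^c).$$

Let $\sigma^2=E[\mathbf 1_{\mathcal G}w^2]$. Outside an exponentially unlikely set of qualities, the right side is at most $5\varepsilon_1(\sigma+1)^2$ in every equilibrium. The triangle inequality in $L^2$ then yields

$$\frac{\sigma}{\sigma+1}\le\varepsilon_1+\sqrt{5\varepsilon_1}.$$

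Finally, $E[w^2]\le\sigma^2+(\theta d+1)^2\Pr(\mathcal G^c)$. Letting $d\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

## Appendix IV. Remaining Proofs

### A. Uniqueness in Lemma 1

Equilibria exist, and Theorems 1 and 2 were proved for an arbitrary solution of (3). Any two solutions must therefore give the same limiting price and disclosure level, so they have the same $\theta$ and $h$.

The equation $\Psi(\theta,t,h)=0$ then determines $t$. It remains to note that

$$\frac{1-h}{h}=\frac{\int_{q>t}e^{\lambda(q-t)}\,G(dq)}{G([0,t])}$$

determines $\lambda$, because the right side is strictly increasing in $\lambda$. ∎

### B. Proof of Theorem 3

We use the inequality $E_{\nu_1}\chi\le D(\nu_1\|\nu_2)+\ln E_{\nu_2}e^{\chi}$, valid for probability laws $\nu_1,\nu_2$ and bounded $\chi$.

Take a joint law feasible for $(R+s,\kappa+s)$. Write $\rho'=D(\mathrm{law}(Q)\|G)$ and $r'=I(A;Y_1)$. Apply the inequality to $\lambda\max(Q,t)$ with reference law $G$. Then apply it to $\theta A(Y_1-t)-\ln z(Y_1)$ with the product of the marginals of $A$ and $Y_1$, using (5). We obtain

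$$E\max(Q,t)\le\bar b+\frac{\rho'-\rho}{\lambda},\qquad E[A(Y_1-t)]\le\bar x+\frac{r'-r}{\theta}.$$

Since $(1-A)Q+AY_1\le\max(Q,t)+A(Y_1-t)$, the objective is at most

$$u+\frac{\rho'+r'-R}{\lambda}+\Big(\frac1\theta-\frac1\lambda\Big)(r'-r)\le u+\frac s\theta.$$

The last step uses (3c). At $s=0$, the law defining $E^*$ is feasible and attains $u$. Thus $U(R,\kappa)=u$. Moreover, $s\mapsto U(R+s,\kappa+s)$ has an upper supporting line at every point, with slope equal to the corresponding $1/\theta$. Hence it is concave.

This slope is continuous in $s$. On compact ranges of $s$, the claim in Appendix I bounds $\lambda$, and hence $\theta$. Any limit of solutions satisfies (3b) and (3c). It has $\theta>0$, since otherwise $r=0$ would force $\lambda=0$ and contradict (3b). So the limit is a solution, and uniqueness gives continuity. A concave function with continuous supporting slopes is differentiable. ∎

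### C. Proofs of the Corollaries

*Corollary 1.* If $\kappa\ge r_0$, the solution for $\kappa=\infty$ satisfies (3), so it is the solution. If $\kappa<r_0$, a solution with $\theta=\lambda$ would also solve the system for $\kappa=\infty$. It would then have $r=r_0>\kappa$, which violates (3c). Hence $\theta<\lambda$ and $r=\kappa$. ∎

*Corollary 2.* Put $v=\ln(h/(1-h))$. With $h$ and $\theta$ fixed, $E\pi(Y_1)$ is strictly decreasing in $t$. At $t=Q_0$, symmetry gives

$$E\pi(Y_1)-h=\frac{\sinh v}{2}\,E\left[\frac1{\cosh v+\cosh(\theta(Y_1-Q_0))}-\frac1{\cosh v+1}\right].$$

The expectation on the right is negative, so the expression has the sign of $\frac12-h$. By (3a), $t-Q_0$ has the same sign. ∎

*Corollary 3.* Let $q^*<\bar q$ be the mean of $G^*$. Since $\rho=R-r<R$, we can mix $G^*$ with a small amount of $G(\cdot\mid q>q^*)$ to obtain a law $G'$ with mean $q^*+3g$, where $g>0$, and with $D(G'\|G)<R$.

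By the law of large numbers and a change of measure, each seller has average quality at least $q^*+2g$ with probability at least $e^{-(D(G'\|G)+o(1))d}$. So w.o.p. one of the $N$ independent sellers does. By Theorem 1, the chosen seller w.o.p. has average quality at most $q^*+g$. ∎

## References

[1] N. Ding, Z. Fang, and J. Huang, "Information disclosure under competition in sharing systems," arXiv:2308.16320, 2023.

[2] S. J. Grossman, "The informational role of warranties and private disclosure about product quality," *Journal of Law and Economics*, vol. 24, 1981.

[3] P. R. Milgrom, "Good news and bad news: Representation theorems and applications," *Bell Journal of Economics*, vol. 12, 1981.

[4] O. Board, "Competition and disclosure," *Journal of Industrial Economics*, vol. 57, 2009.

[5] I. Cheong and J.-Y. Kim, "Costly information disclosure in oligopoly," *Journal of Industrial Economics*, vol. 52, 2004.

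[6] M. Ivanov, "Information revelation in competitive markets," *Economic Theory*, vol. 52, 2013.

[7] I. Hwang, K. Kim, and R. Boleslavsky, "Competitive advertising and pricing," working paper, 2023.

[8] X. Gabaix, D. Laibson, D. Li, H. Li, S. Resnick, and C. G. de Vries, "The impact of competition on prices with numerous firms," *Journal of Economic Theory*, vol. 165, 2016.

[9] R. Spiegler, "Competition over agents with boundedly rational expectations," *Theoretical Economics*, vol. 1, 2006.

[10] M. Whitmeyer, "Distributional competition," arXiv:2601.22112, 2026.

[11] S. Berry and A. Pakes, "The pure characteristics demand model," *International Economic Review*, vol. 48, 2007.

[12] A. Irmen and J.-F. Thisse, "Competition in multi-characteristics spaces: Hotelling was almost right," *Journal of Economic Theory*, vol. 78, 1998.

[13] F. Barigozzi and C. A. Ma, "Product differentiation with multiple qualities," *International Journal of Industrial Organization*, vol. 61, 2018.

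[14] M. Miyashita, "Characteristics design: A hedonic approach to optimal product differentiation," arXiv:2601.21573, 2026.

[15] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE National Convention Record*, vol. 7, 1959.

[16] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Transactions on Information Theory*, vol. 18, 1972.

[17] F. Matějka and A. McKay, "Rational inattention to discrete choices: A new foundation for the multinomial logit model," *American Economic Review*, vol. 105, 2015.

[18] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *Journal of the ACM*, vol. 62, 2015.

[19] L. K. Simon and W. R. Zame, "Discontinuous games and endogenous sharing rules," *Econometrica*, vol. 58, 1990.
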